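# A Square-Root Limit on the Number of Assets in $L_1$-Regularized BEKK Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many assets $n$ the $L_1$-penalized quasi-maximum likelihood (PQML) estimator of a BEKK(1,1) model can handle with $T$ observations. Consider a stable Gaussian model with well-conditioned coefficient matrices, boundedly many nonzero entries in each row and column, and bounded return moments of some order above four. Suppose that $n/(\sqrt T\log^2T)\to\infty$ and that $n$ is at most polynomial in $T$. We prove that, with probability tending to one, no tuning parameter yields a local maximizer that is both consistent and zero outside the true support. Removing the penalty from the diagonals does not help if the off-diagonal ARCH coefficients have total size of order $n$. The exponent $1/2$ cannot be lowered. For $n=\lfloor T^\nu\rfloor$ with $\nu<1/2$, a consistent local maximizer with the exact support exists when the true coefficient matrices are scalar and the ARCH coefficient is small enough.

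**Keywords:** multivariate GARCH; LASSO; inconsistency; support recovery; spillover

## 1. Introduction

The BEKK model describes volatility spillover among $n$ assets through three $n\times n$ matrices $A$, $B$, and $C$. Yao, Zou, and Xing (2024) estimate these matrices by maximizing an $L_1$-penalized quasi-likelihood. Their main theorem provides a sparse and consistent local maximizer, and they illustrate its range with $n$ of order $T^{3/4}$.

That theorem, however, allows only $O(T^{\delta_0})$ nonzero parameters. Its restrictions $\delta_0<\gamma$ and $\delta_0+\gamma<1/2-\delta_0/4$ force $\delta_0<2/9$. Since the diagonal of $C$ alone has $n$ nonzero entries, the theorem covers only $n=o(T^{2/9})$. Experience with the LASSO suggests that a better proof should allow any polynomial dimension, provided that each asset has few neighbors. Is this true, or does the estimator itself have a largest feasible cross-section?

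In this paper, we show that there is such a limit and determine its exponent. Multiplying $A$ by a constant changes the penalty by an amount of order $\lambda n$, where $\lambda$ is the tuning parameter. The same operation changes each conditional covariance matrix appreciably only on a subspace of logarithmic dimension, so the likelihood offers little resistance. Thus $\lambda$ must be very small if the fitted dynamics are to survive. Sparsity, on the other hand, requires $\lambda$ to be at least of order $T^{-1/2}$.

Theorem 1 shows that these requirements are incompatible when $n$ is polynomial in $T$ and much larger than $\sqrt T\log^2T$. It holds simultaneously for all tuning parameters and all stationary points in a bounded sparse class. It needs a moment of order above four and a nondegenerate Gaussian component in the returns, but not a correctly specified model. Theorem 2 proves sparsity and consistency for $n=\lfloor T^\nu\rfloor$, for any $\nu<1/2$, when the true model is scalar and its ARCH coefficient is small enough, depending on $\nu$.

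Section 2 reviews related work, and Section 3 sets out the model and the conditions. Section 4 states the results, which Section 5 discusses. All proofs are in Appendix A.

## 2. Literature Review

The BEKK model is due to Engle and Kroner (1995), and Comte and Lieberman (2003) developed its likelihood theory in fixed dimension. Uematsu (2015) suggested it as an application of penalized likelihood. Dhaene et al. (2022) and Yao et al. (2024) fitted $L_1$-penalized versions. For pure ARCH models, Poignard (2018) and Chen et al. (2025) obtained high-dimensional error bounds for penalized *least squares* in the linear vech form. Those bounds do not concern the likelihood. Pakel et al. (2021) discussed the bias of the full likelihood in large cross-sections when the intercept matrix is unrestricted. We know of no earlier impossibility result for the penalized BEKK likelihood, and of no guarantee for it beyond the range of Yao et al. (2024).

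The familiar examples of inconsistent $L_1$ selection violate an irrepresentable condition. See Zhao and Yu (2006) and Zou (2006) for regression, and Meinshausen (2008) and Heinävaara et al. (2016) for precision matrices. The failure found here also occurs when the population version of that condition holds with constant zero. Closest in spirit is Lam and Fan (2009), whose sufficient conditions for sparsity and for accuracy place competing demands on $\lambda$ in covariance estimation. Our bounds on $\lambda$ are necessary conditions.

We use several existing ideas. The random coefficient form of Gaussian BEKK–ARCH processes is due to Pedersen and Wintenberger (2018), and we apply it to the ARCH($\infty$) expansion. Splitting off Gaussian noise to bound singular values is familiar from smoothed analysis (Sankar et al. 2006). Lemma 2 uses the standard decoupling of a quadratic form by an independent copy. In Theorem 2, we maximize on the true support and then check the remaining scores, as in Wainwright (2009) and Fan and Lv (2011).

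## 3. The BEKK Representation with $L_1$ Regularization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The largest absolute row or column sum is $\|\cdot\|_{\rm rc}$. This norm is submultiplicative and dominates the spectral norm.

Put $\ell=\log T$, and let $\gamma_k$ be the $L^k$ norm of a standard normal variable. Limits are taken as $T\to\infty$. The symbol $c$ denotes a positive constant that may change, and $\lesssim$ hides a constant that does not depend on $T$.

### 3.1. The BEKK Representation

Let $\Theta$ be the set of $\theta=(A,B,C)$ such that $C$ is lower triangular and invertible and $B$ has spectral radius below one. The BEKK(1,1) recursion is
$$\Sigma_t=C'C+Ar_{t-1}r_{t-1}'A'+B\Sigma_{t-1}B'.$$
Throughout, we initialize it by setting $r_t=0$ for $t\le0$. Thus
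$$\Sigma_t(\theta)=W+\sum_{j\ge0}v_{tj}v_{tj}',\qquad W=\sum_{j\ge0}B^jC'C(B')^j,\qquad v_{tj}=B^jAr_{t-1-j}.\tag{1}$$
The returns *follow the model at* $\theta^0$ if, given the past $\mathcal F_{t-1}$, the law of $r_t$ is $N(0,\Sigma_t(\theta^0))$.

**Definition 1.** *For $K\ge1$, $0<\rho<1$, and $\zeta\ge0$, the class $\mathcal S(K,\rho,\zeta)$ consists of the $\theta\in\Theta$ that have at most $KnT^\zeta$ nonzero entries and satisfy*
$$\|A\|_{\rm rc},\ \|C\|_{\rm rc},\ \|C^{-1}\|_{\rm rc}\le K,\qquad \|B^j\|_{\rm rc}\le K\rho^j\quad(j\ge0).$$

**Condition 1 (Returns).** *There are constants $\tau>0$ and $k>4$ such that:*

*(i) Given some $\sigma$-field $\mathcal G$, the vector $(r_1',\dots,r_T')'$ is Gaussian. With probability tending to one, its conditional covariance $\Gamma$ satisfies $\Gamma\succeq(\tau/\ell)I$ and $\det\Gamma\ge\tau^{nT}$.*

*(ii) $\sup_{T,t,i}\mathbb E|r_{ti}|^k<\infty$.*

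**Proposition 1.** *If the returns follow the model at $\theta^0\in\mathcal S(K,\rho,\zeta)$, then Condition 1(i) holds. If also $\sup_T\gamma_k^2\sum_j\|(B^0)^jA^0\|^2<1$, then Condition 1(ii) holds.*

**Condition 2 (Dimension).** *$n/(\sqrt T\,\ell^2)\to\infty$ and $\log n=O(\ell)$.*

### 3.2. Likelihood Function

The quasi-log-likelihood is
$$L(\theta)=\frac1T\sum_{t=1}^Tl_t(\theta),\qquad l_t=-\tfrac12\left(\log\det\Sigma_t+r_t'\Sigma_t^{-1}r_t\right).$$
At a given $\theta$, define
$$\mu_{tj}=v_{tj}'\Sigma_t^{-1}r_t,\qquad h_{tj}=v_{tj}'\Sigma_t^{-1}v_{tj},\qquad e_t=W\Sigma_t^{-1}r_t.$$
The $\mu_{tj}$ are the coefficients, and $e_t$ is the residual, of a weighted cross-sectional ridge regression of $r_t$ on the $v_{tj}$. Put $m_j=T^{-1}\sum_t\mu_{tj}^2$ and $h_j=T^{-1}\sum_th_{tj}$.

**Proposition 2.** *For every $\theta\in\Theta$,*
$$e_t=r_t-\sum_j\mu_{tj}v_{tj},\qquad e_t'W^{-1}e_t+\sum_j\mu_{tj}^2\le r_t'W^{-1}r_t,$$
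$$0\le h_{tj}\le\min(1,v_{tj}'W^{-1}v_{tj}),\qquad \operatorname{tr}(W\Sigma_t^{-1})=n-\sum_jh_{tj}.$$

### 3.3. $L_1$ Penalty and Penalized Quasi-Likelihood

For $\lambda\ge0$ and weights $\pi_i\in[0,1]$, let
$$Q(\theta)=L(\theta)-\lambda P(\theta),\qquad P(\theta)=\sum_i\pi_i|\theta_i|.$$
We write $P(A)$ for the part of the sum that involves $A$. Unit weights give the criterion analyzed by Yao et al. (2024). Setting the diagonal weights to zero gives the version that they implement.

We call $\theta$ *stationary* if $\nabla L(\theta)\in\lambda\,\partial P(\theta)$, where $\partial P$ is the subdifferential. Every local maximizer of $Q$ on the open set $\Theta$ is stationary.

## 4. Properties of the PQML Estimator

### 4.1. Failure above the Square Root of the Sample Size

Assume Conditions 1 and 2, and fix $\mathcal S=\mathcal S(K,\rho,\zeta)$ with
$$0\le\zeta<\frac{k-4}{2(k-2)}.\tag{2}$$
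Let $\mathcal E_D=\{T^{-1}\sum_t\|r_t\|^k\le(Dn)^{k/2}\}$. A statement holds *with high probability on* $\mathcal E_D$ if the probability that $\mathcal E_D$ occurs and the statement fails tends to zero.

We need four lemmas. The first is deterministic.

**Lemma 1.** *There is $M=M(K,\rho)\ge1$ such that every stationary $\theta\in\mathcal S$ satisfies*
$$\sum_j(m_j-h_j)=\lambda P(A),\qquad \sum_jj(m_j-h_j)\le M\lambda n,\tag{3}$$
$$\Big\|\frac1T\sum_te_te_t'-W\Big\|_F\le M\Big(\lambda n+\sum_jh_j\Big).\tag{4}$$

The next two show that no $\theta\in\mathcal S$ fits the residual covariance more closely than sampling noise permits.

**Lemma 2.** *For $\tau,D>0$, there is $c>0$ with the following property. Let $n\ge\sqrt T$, and let $X$ be a Gaussian $T\times n$ matrix, with any mean, whose $nT\times nT$ covariance has determinant at least $\tau^{nT}$. For any fixed symmetric $W$ with $\|W\|\le D$,*
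$$\mathbb P\left(\|X\|_F^2\le DnT,\ \|X'X-TW\|_F\le cn\sqrt T\right)\le2e^{-cn\sqrt T}.$$

**Lemma 3.** *For each $D$, there is $c>0$ such that, with high probability on $\mathcal E_D$,*
$$\inf_{\theta\in\mathcal S}\Big\|\frac1T\sum_te_te_t'-W\Big\|_F\ge\frac{cn}{\sqrt T}.$$

The last bounds the contribution of the first few lags to (3).

**Lemma 4.** *Fix $D$, an integer $d\ge1$, and $\epsilon>0$. With high probability on $\mathcal E_D$, uniformly over $\theta\in\mathcal S$ with $\|B^dA\|_F^2\ge\epsilon n$,*
$$\sum_{j<d}m_j\lesssim\ell+n(T^{\zeta-1}\ell)^{1-2/k}.$$

**Theorem 1 (Degeneracy of sparse stationary points).** *Assume Conditions 1 and 2 and (2). There is an integer $d=d(K,\rho)$ such that, for every $\epsilon>0$, the following holds with probability tending to one. For all $\lambda\ge0$ and all weights in $[0,1]$, every stationary point in $\mathcal S(K,\rho,\zeta)$ satisfies*
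$$P(A)<n/K\qquad\text{or}\qquad\|B^dA\|_F^2<\epsilon n.$$

Since $K$ may be taken large, a bounded sparse fit either has very little penalized ARCH mass per asset or has almost no memory beyond $d$ lags.

**Corollary 1 (Sparsity excludes consistency).** *Let the returns follow the model at $\theta^0\in\mathcal S(K,\rho,0)$, and assume Conditions 1(ii) and 2. Suppose that each row and column of $A^0,B^0,C^0$ has at most $K$ nonzero entries, and that*
$$\|(A^0)^{-1}\|\le K,\qquad\|(B^0)^{-1}\|\le K,\qquad P(A^0)\ge n/K.$$
*Fix $K'\ge1$, $\rho'\in(0,1)$, and $\zeta$ satisfying (2). There is $c>0$ such that, with probability tending to one, simultaneously for all $\lambda\ge0$:*

*(i) Every stationary point in $\mathcal S(K',\rho',\zeta)$ has $\|A-A^0\|_F^2+\|B-B^0\|_F^2\ge cn$.*

*(ii) No stationary point in $\Theta$ has both $\operatorname{supp}\theta\subseteq\operatorname{supp}\theta^0$ and $\|\theta-\theta^0\|_\infty\le c$.*

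For unit weights, $P(A^0)\ge n/K$ is automatic, because each column of $A^0$ has norm at least $1/K$. The error in (i) has the same order as that of estimating $A^0$ and $B^0$ by zero. As the statement covers all $\lambda$ at once, it includes every data-driven tuning rule.

For example, let $Z$ be a cyclic permutation matrix, and take
$$A^0=0.2I+0.05Z,\qquad B^0=0.8I+0.05Z,\qquad C^0=I.$$
Since $105^{1/4}\cdot0.25^2/(1-0.85^2)<1$, Proposition 1 applies with $k=8$. At $n=\lfloor T^{3/4}\rfloor$, Corollary 1 rules out a sparse consistent local maximizer, whether or not the diagonals are penalized.

### 4.2. Sparsity and Consistency below the Square Root

**Theorem 2.** *Let $0<\nu<\alpha<1/2$ and $\epsilon>0$. There is $k=k(\nu,\alpha,\epsilon)>4$ such that the following holds. Let $n=\lfloor T^\nu\rfloor$, and let the returns follow the model at*
$$A^0=aI,\qquad B^0=bI,\qquad C^0=\sqrt{w(1-b^2)}\,I,$$
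*where $a,b,w>0$ are fixed and $\gamma_k^2a^2+b^2<1$. Take unit weights and $\lambda=T^{-\alpha}$. With probability tending to one, $Q$ has a strict local maximizer $\hat\theta$ on $\Theta$ such that:*

*(i) (Sparsity) $\operatorname{supp}\hat\theta=\operatorname{supp}\theta^0$.*

*(ii) (Rate of convergence) $\|\hat\theta-\theta^0\|_\infty\le T^{\nu-\alpha+\epsilon}$.*

Taking $\epsilon<\alpha-\nu$ gives consistency. The same models fall under Corollary 1 once $n$ satisfies Condition 2. Hence the exponent $1/2$ in that condition cannot be lowered.

In these models, the off-diagonal scores have mean zero at every diagonal parameter, for every $n$ (Appendix A.8). The block of the population Hessian that enters the irrepresentable condition therefore vanishes on both sides of the threshold.

## 5. Discussion and Concluding Remarks

For the models of Corollary 1, sparse consistent estimation by the $L_1$-penalized likelihood is impossible once the number of parameters, which is of order $n^2$, is much larger than $T\log^4T$. This is a property of the criterion, so faster optimization cannot remove it.

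The results have limits. They are asymptotic and do not determine the logarithmic factor at the threshold. Theorem 2 concerns scalar true models only, and Theorem 1 says nothing about stationary points outside the classes $\mathcal S$, such as dense ones. Variance targeting is not covered.

The proof also indicates how the estimator might be repaired. The first identity in (3) is harmful because the penalty keeps growing when large coefficients are rescaled. Folded concave penalties do not have this feature, and adaptive weights can make $P(A^0)=o(n)$. Our obstruction does not apply to them. Whether they succeed beyond the square root is not settled here.

## Appendix A. Proofs of Propositions, Lemmas, and Theorems

### Appendix A.1. Proofs of Propositions 1 and 2

By (1), the model at $\theta^0$ can be realized as
$$r_t=\eta_t+\sum_j\omega_{tj}(B^0)^jA^0r_{t-1-j},\tag{A1}$$
where the $\eta_t\sim N(0,W^0)$ and the scalars $\omega_{tj}\sim N(0,1)$ are independent. Let $\mathcal G$ be generated by the $\omega_{tj}$. In stacked form, $(I-\mathcal M)r=\eta$, where $\mathcal M$ is $\mathcal G$-measurable and strictly block lower triangular.

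Since $W^0\succeq K^{-2}I$, we have $\det\Gamma\ge K^{-2nT}$ and $\Gamma\succeq K^{-2}\|I-\mathcal M\|^{-2}I$. At most $T^2$ multipliers occur. Thus, with probability tending to one, $\|\mathcal M\|\le\max|\omega_{tj}|\sum_jK^2\rho^j\lesssim\sqrt\ell$. This proves Condition 1(i).

For a unit vector $u$, we have $\|u'r_t\|_{L^k}^2=\gamma_k^2\|u'\Sigma_tu\|_{L^{k/2}}$. By Minkowski's inequality, $M_t=\max_{s\le t}\sup_u\|u'r_s\|_{L^k}^2$ satisfies
$$M_t\le\gamma_k^2\|W^0\|+\gamma_k^2\sum_j\|(B^0)^jA^0\|^2M_{t-1}.$$
This proves Condition 1(ii).

For Proposition 2, put $z_t=\Sigma_t^{-1}r_t$. Insert (1) into $r_t=\Sigma_tz_t$, into $r_t'\Sigma_t^{-1}r_t=z_t'\Sigma_tz_t$, and into $n=\operatorname{tr}(\Sigma_t\Sigma_t^{-1})$. The inequalities follow from $\Sigma_t\succeq W$ and $\Sigma_t\succeq v_{tj}v_{tj}'$. □

### Appendix A.2. Proof of Lemma 1

A dot denotes a directional derivative. We have
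$$\dot L=\frac1{2T}\sum_t\operatorname{tr}\big[(z_tz_t'-\Sigma_t^{-1})\dot\Sigma_t\big],$$
and stationarity gives $|\dot L|\le\lambda\|\dot\theta\|_1$. On $\mathcal S$, both $\|W\|_{\rm rc}$ and $\|W^{-1}\|$ are bounded in terms of $K$ and $\rho$.

In the direction $(A,0,0)$, we have $\dot\Sigma_t=2\sum_jv_{tj}v_{tj}'$, and stationarity gives $\dot L=\lambda P(A)$. This is the first part of (3).

Let $\Phi$ keep the lower triangle of a matrix and halve its diagonal. For symmetric $X$, the lower triangular matrix $C_X=\Phi((C')^{-1}XC^{-1})C$ satisfies
$$C_X'C+C'C_X=X,\qquad\|C_X\|_1\le nK^3\min(\|X\|_{\rm rc},\|X\|_F).$$
Take the direction $(0,B,C_X)$ with $X=-2BWB'$. Differentiating $W=C'C+BWB'$ gives $\dot W=B\dot WB'$, so $\dot W=0$. Hence $\dot\Sigma_t=2\sum_jjv_{tj}v_{tj}'$, while $\|\dot\theta\|_1\lesssim n$. This is the second part of (3).

Finally, let $G=T^{-1}\sum_t(z_tz_t'-\Sigma_t^{-1})$. Take the direction $(0,0,C_X)$ with $X=G-BGB'$, so that $\dot\Sigma_t=\dot W=G$. Then $\|G\|_F^2/2\lesssim\lambda n\|G\|_F$, and so $\|G\|_F\lesssim\lambda n$. Moreover,
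$$\frac1T\sum_te_te_t'-W=WGW-\frac1T\sum_t(W-W\Sigma_t^{-1}W).$$
Each matrix in the last sum is positive semidefinite. By Proposition 2, its trace is at most $\|W\|\sum_jh_{tj}$. This proves (4). □

### Appendix A.3. Proof of Lemma 2

Let $g$ be a Gaussian vector with any mean and with covariance eigenvalues $\kappa_i$. Direct integration gives
$$\mathbb Ee^{-s\|g\|^2/2}\le\prod_i(1+s\kappa_i)^{-1/2}\qquad(s>0).\tag{A2}$$
Suppose that $\sum_i\kappa_i\ge p$ and $\max_i\kappa_i\le q$. Taking $s=1/q$ and using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain
$$\mathbb P(\|g\|^2\le p/4)\le e^{-p/(8q)}.\tag{A3}$$

Put $N=nT$. Choose $\sigma^2\le D$ so small that $(\tau/D)(D/\sigma^2)^{1/4}\ge e^2$. Let $\kappa_i$ be the covariance eigenvalues of $X$.

*Case 1: more than $N/4$ of the $\kappa_i$ are below $\sigma^2$.* Then
$$\prod_i(1+\kappa_i/D)\ge\prod_{\kappa_i\ge\sigma^2}(\kappa_i/D)\ge(\tau/D)^N(D/\sigma^2)^{N/4}\ge e^{2N}.$$
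By (A2), $\mathbb P(\|X\|_F^2\le DN)\le e^{-N/2}$, which suffices.

*Case 2: the covariance dominates $\sigma^2\Pi$, where $\Pi$ is an orthogonal projection on $\mathbb R^{T\times n}$ of rank at least $3N/4$.* Let $\tilde X$ be an independent copy of $X$. The matrices $U=(X+\tilde X)/\sqrt2$ and $V=(X-\tilde X)/\sqrt2$ are independent and have the covariance of $X$. Also,
$$X'X-\tilde X'\tilde X=\mathfrak b(U,V):=U'V+V'U.$$
Write $U=U_0+\sigma\Pi\xi$ and $V=V_0+\sigma\Pi\tilde\xi$. Here $U_0,V_0,\xi,\tilde\xi$ are independent, and the last two are standard Gaussian matrices.

For any fixed $Y$, a direct calculation gives
$$\mathbb E\|\mathfrak b(Y,\tilde\xi)\|_F^2=2(n+1)\|Y\|_F^2.\tag{A4}$$
Split both arguments of $\mathfrak b(\xi,\tilde\xi)$ according to $\Pi$ and $I-\Pi$. The four terms are orthogonal in $L^2$, so
$$\mathbb E\|\mathfrak b(\Pi\xi,\Pi\tilde\xi)\|_F^2\ge2(n+1)(N-2\cdot N/4)\ge nN.$$
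Let $\mathcal B_U$ be the linear map $Y\mapsto\mathfrak b(U,\Pi Y)$. Given $U_0$, it is a Gaussian element of the space of such maps with the Hilbert–Schmidt norm. Its covariance has trace at least $\sigma^2nN$ and, by (A4), norm at most $4n\sigma^2$. By (A3),
$$\mathbb P(\|\mathcal B_U\|_{\rm HS}^2\le\sigma^2nN/4)\le e^{-N/32}.$$

Suppose that both $X$ and $\tilde X$ lie in the event of the lemma, with $c\le\sigma^2/8$. Then
$$\|\mathfrak b(U,V)\|_F^2\le\sigma^4nN/16,\qquad\|U\|^2\le H:=2DT+\sigma^2n\sqrt T\lesssim n\sqrt T.$$
Condition on $V_0$ and on a value of $U$ with $\|U\|^2\le H$ and $\|\mathcal B_U\|_{\rm HS}^2>\sigma^2nN/4$. Then $\mathfrak b(U,V)$ is Gaussian. Its covariance has trace at least $\sigma^4nN/4$ and norm at most $4\sigma^2H$. By (A3), the square of the probability in the lemma is at most
$$e^{-N/32}+\exp\{-\sigma^2n^2T/(128H)\}.$$
Decreasing $c$ completes the proof. □

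### Appendix A.4. Proof of Lemma 3

We begin with a discretization that is also used below. Put $\delta=(nT)^{-10}$ and $J=\lceil\log\delta/\log\rho\rceil=O(\ell)$. Counting supports and then covering each one shows that every subset of $\mathcal S$ contains a Euclidean $\delta$-net of itself of size $\exp\{O(nT^\zeta\ell)\}$.

If $\tilde\theta$ is a net point within $\delta$ of $\theta$, telescoping gives
$$\|B^jA-\tilde B^j\tilde A\|\lesssim(j+1)\rho^j\delta,\qquad\|W-\tilde W\|_F\lesssim\delta.$$
On $\mathcal E_D$, Proposition 2 gives
$$\|e_t\|^2+\sum_j\mu_{tj}^2\lesssim\|r_t\|^2\lesssim nT,\qquad\sum_jh_j\lesssim\ell,\qquad\sum_jjh_j\lesssim\ell^2.\tag{A5}$$
Consequently, whenever $|x_{tj}-\mu_{tj}|\le\delta$ for $j<J$,
$$\Big\|e_t-\Big(r_t-\sum_{j<J}x_{tj}\tilde v_{tj}\Big)\Big\|\lesssim nT\delta.\tag{A6}$$

Now condition on $\mathcal G$, on the event in Condition 1(i). Fix a net point $\tilde\theta$ and an array $(x_{tj})_{t\le T,\,j<J}$ with entries in $\delta\mathbb Z\cap[-nT,nT]$. Let $X$ have rows $(r_t-\sum_{j<J}x_{tj}\tilde v_{tj})'$. The map $r\mapsto X$ is linear and unit lower triangular, so it preserves the determinant of the covariance. Lemma 2 therefore applies to $X$ and $\tilde W$, with a larger constant in place of $D$.

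By Condition 2 and $\zeta<1/2$, the number of pairs $(\tilde\theta,x)$ is
$$\exp\{O(nT^\zeta\ell+T\ell^2)\}=\exp\{o(n\sqrt T)\}.$$
With probability tending to one, no pair realizes the event in Lemma 2.

On $\mathcal E_D$, every $\theta\in\mathcal S$ has a pair satisfying (A6), and this pair has $\|X\|_F^2\lesssim nT$ by (A5). Hence $\|X'X-T\tilde W\|_F>cn\sqrt T$. Replacing the rows of $X$ by the $e_t'$, and $\tilde W$ by $W$, changes this norm by $o(1)$. □

### Appendix A.5. Proof of Lemma 4

Condition on $\mathcal G$ as above. We may write $r_t=y_t+\sqrt{\tau/\ell}\,\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors, independent of $y$. Condition on $y$ as well. Take a $\delta$-net of $\{\theta\in\mathcal S:\|B^dA\|_F^2\ge\epsilon n\}$, and a $\delta$-net $\mathcal N$ of the unit sphere in $\mathbb R^d$ with $\log|\mathcal N|=O(\ell)$.

Fix a net point $\tilde\theta$ and a time $t>d$. Let $\Pi_t$ project onto the orthogonal complement of $\{\tilde v_{tj}:d\le j<J\}$. Put $\beta^2=\tau\epsilon n/(8K^2\ell)$. Call $t$ *bad* if
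$$\Big\|\Pi_t\sum_{j<d}x_j\tilde v_{tj}\Big\|\le\beta\quad\text{for some }x\in\mathcal N.$$
Given $(\xi_s)_{s<t-d}$, the projection $\Pi_t$ is fixed, and the sum is Gaussian with covariance
$$\frac\tau\ell\sum_{j<d}x_j^2(\tilde B^j\tilde A)(\tilde B^j\tilde A)'.$$
This matrix has norm at most $\tau K^4/\ell$. Its trace is at least $8\beta^2$, because $\|\tilde B^d\tilde A\|_F\le K\|\tilde B^j\tilde A\|_F$. Removing $J=o(n)$ dimensions leaves trace at least $4\beta^2$. By (A3) and a union bound over $\mathcal N$, the conditional probability that $t$ is bad is at most $e^{-cn}$.

Whether $t$ is bad depends only on $(\xi_s)_{s<t}$. By successive conditioning, a given residue class modulo $d$ contains $q$ or more bad times with probability at most $(Te^{-cn})^q$. Take $q$ to be a large multiple of $T^\zeta\ell$ and sum over the net. With probability tending to one, every net point has $O(T^\zeta\ell)$ bad times.

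Now work on $\mathcal E_D$, and let $\tilde\theta$ approximate $\theta$. If $t>d$ is not bad for $\tilde\theta$, then $\|\Pi_t\sum_{j<d}x_j\tilde v_{tj}\|\ge\beta\|x\|/2$ for all $x\in\mathbb R^d$. By (A5) and (A6),
$$\frac{\beta^2}4\sum_{j<d}\mu_{tj}^2\le\Big\|\sum_{j<J}\mu_{tj}\tilde v_{tj}\Big\|^2\lesssim1+\|r_t\|^2.$$
These times contribute $O(\ell)$ to $\sum_{j<d}m_j$. The remaining $O(T^\zeta\ell)$ times contribute $O\big(n(T^{\zeta-1}\ell)^{1-2/k}\big)$, by (A5) and Hölder's inequality. □

### Appendix A.6. Proofs of Theorem 1 and Corollary 1

Let $d=\lceil2KM\rceil$. Work on $\mathcal E_D$ and on the events of Lemmas 3 and 4, none of which depends on $\lambda$ or the weights. Suppose that a stationary $\theta\in\mathcal S$ has $P(A)\ge n/K$ and $\|B^dA\|_F^2\ge\epsilon n$. By (3) and (A5),
$$\frac{\lambda n}K\le\sum_jm_j\le\sum_{j<d}m_j+\frac1d\sum_jjm_j\le\sum_{j<d}m_j+\frac{\lambda n}{2K}+O(\ell^2).$$
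Lemma 4, Condition 2, and (2) now give
$$\lambda\lesssim\ell^2/n+(T^{\zeta-1}\ell)^{1-2/k}=o(T^{-1/2}).$$
However, (4) and Lemma 3 give $n/\sqrt T\lesssim\lambda n+\ell$, so $\lambda\gtrsim T^{-1/2}$. This is a contradiction for large $T$. Finally, Condition 1(ii) gives $\mathbb P(\mathcal E_D^c)\lesssim D^{-k/2}$. Letting $D\to\infty$ proves Theorem 1.

For Corollary 1(i), we may assume $K'\ge2K$. Apply Proposition 1, and then Theorem 1 for $\mathcal S(K',\rho',\zeta)$. If $P(A)<n/K'$, the Cauchy–Schwarz inequality on the support of $A^0$ gives
$$\sqrt{Kn}\,\|A-A^0\|_F\ge n/(2K).$$
Otherwise, $\|B^dA\|_F^2<\epsilon n$, where we choose $\epsilon=K^{-2d-2}/4$. Since $\|(B^0)^dA^0\|_F\ge K^{-d-1}\sqrt n$, telescoping gives
$$\sqrt n\lesssim\|B^dA-(B^0)^dA^0\|_F\lesssim\|A-A^0\|_F+\|B-B^0\|_F.$$

For (ii), suppose that $\operatorname{supp}\theta\subseteq\operatorname{supp}\theta^0$ and $\|\theta-\theta^0\|_\infty\le c_1$. Each matrix then differs from its true value by at most $Kc_1$ in $\|\cdot\|_{\rm rc}$. Expanding the power gives $\|B^j\|_{\rm rc}\le K(\rho+K^2c_1)^j$, and a Neumann series controls $C^{-1}$. For small $c_1$, it follows that $\theta\in\mathcal S(2K,(1+\rho)/2,0)$. Its squared Frobenius error is at most $Knc_1^2$. By (i) for this class, $\theta$ is not stationary if $c_1$ is small enough. □

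### Appendix A.7. Two Lemmas for Theorem 2

Assume the setting of Theorem 2, and put
$$\Lambda=T^{\min(\epsilon,\ \alpha-\nu,\ 1/2-\alpha)/20},\qquad R=\Lambda^{1/13}.$$
Parametrize the diagonal $\theta$ near $\theta^0$ by $x=(x_1,\dots,x_n)$, with $x_i\in\mathbb R^3$, through
$$A_{ii}=ae^{x_{i1}},\qquad B_{ii}=be^{x_{i2}},\qquad W_{ii}=we^{x_{i3}}.$$
With $\bar x=n^{-1}\sum_ix_i$, define the Hilbert norm
$$|x|^2=\bar x_1^2+\bar x_2^2+n\bar x_3^2+\sum_i\|x_i-\bar x\|^2.$$
Rescaling all of $A$ or all of $B$ has length of order one in this norm, and $\max_i\|x_i\|\le2|x|$. Let $\mathbb B=\{|x|\le\Lambda^{-4}\}$.

Call $f_t$ *admissible* if it is a mixed derivative of $l_t$ of order one, two, or three at a point of $\mathbb B$, of the following kind. At most one differentiation is in an off-diagonal entry of $\theta$, and the others are in $x$ along directions $u$ with $|u|\le1$. Put $\bar f=T^{-1}\sum_tf_t$, with the same choices for every $t$.

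**Lemma A1.** *If $k$ is large enough, depending only on $\nu,\alpha,\epsilon$, then for large $T$:*

*(i) All admissible choices satisfy $|\mathbb E\bar f|\le\Lambda$. With probability tending to one, they all satisfy $|\bar f|\le\Lambda$.*

*(ii) Each fixed choice satisfies $\mathbb P(|\bar f-\mathbb E\bar f|>\Lambda T^{-1/2})\le T^{-10}$.*

**Proof.** *Step 1: crude bounds.* Let $\rho=(1+b)/2$ and $Y=1+\max_{t,i}|r_{ti}|$. On $\mathbb B$, the matrix $\Sigma_t^{-1}$ is bounded, and past returns enter $\Sigma_t$ quadratically with geometrically decreasing coefficients. The product rule therefore gives an absolute constant $N$ such that, for large $T$:

- $|f_t|$ and its Lipschitz constant in the point and the directions are at most $(TY)^N$;
- $\|\partial f_t/\partial r_{t-j}\|\le(TY)^N\rho^j$.

Proposition 1 gives $\mathbb EY^k\lesssim T^2$. Choose $k>4N+4$ so large that $\mathbb E[(TY)^N\mathbf 1_{Y>R}]\le T^{-100}$ for large $T$.

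*Step 2: normalized derivatives of $\Sigma_t$.* Work on the event $\mathcal R_t=\{\max_{s<t,\,i}|r_{si}|\le R\}$, which belongs to $\mathcal F_{t-1}$. Differentiation along $u$ multiplies $v_{tj}$ by $\operatorname{diag}(u_{i1}+ju_{i2})$. This matrix equals $\kappa I+\Delta$, where $\Delta$ is diagonal and $|\kappa|,\|\Delta\|_F\le j+1$. An off-diagonal derivative of $v_{tj}$ has at most one nonzero coordinate. Thus every relevant derivative, including that of order zero, has the form
$$\partial v_{tj}=\kappa v_{tj}+y,\qquad|\kappa|\lesssim(j+1)^3,\qquad\|y\|\lesssim(j+1)^3\rho^jR.$$
By Proposition 2, $\|\Sigma_t^{-1/2}v_{tj}\|\lesssim\min(1,\sqrt n\rho^jR)$. The derivatives of $W$ have bounded Frobenius norm, because $\sum_iu_{i3}^2\le1$ and an off-diagonal derivative has at most two nonzero entries.

Hence each matrix $M=\Sigma_t^{-1/2}(\partial\Sigma_t)\Sigma_t^{-1/2}$ that arises satisfies
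$$\|M\|_F\lesssim1+R^2\sum_j(j+1)^6\min(1,n\rho^{2j})\lesssim R^2\ell^7.$$
In particular, $\|M\|_F\le R^3$ for large $T$.

*Step 3: conditional tails.* Put $\varepsilon=\Sigma_t(x)^{-1/2}r_t$. The derivative $f_t$ is a fixed linear combination of terms $\operatorname{tr}(M_1\cdots M_p)$ and $\varepsilon'M_1\cdots M_p\varepsilon$ with $p\le3$. The terms with $p=1$ occur only in the combination $\varepsilon'M_1\varepsilon-\operatorname{tr}M_1$. Therefore
$$f_t=\varepsilon'H\varepsilon-\operatorname{tr}H+\beta,\qquad\|H\|_F+|\beta|\lesssim R^9,$$
where $H$ and $\beta$ are $\mathcal F_{t-1}$-measurable.

Let $\Xi(s)=\Sigma_t(x)^{-1/2}\Sigma_t(sx)\Sigma_t(x)^{-1/2}$. Step 2 gives $\|d\Xi/ds\|_F\le R^3|x|\,\|\Xi\|\le\|\Xi\|$. Since $\Xi(1)=I$, Gronwall's inequality gives $\|\Xi(0)-I\|_F\le e$. Given the past, $\varepsilon\sim N(0,\Xi(0))$. Diagonalizing the quadratic form now yields
$$\mathbb E[\exp(|f_t|/R^{10})\mid\mathcal F_{t-1}]\le2\quad\text{on }\mathcal R_t.\tag{A7}$$
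Together with Step 1, this bounds $|\mathbb E\bar f|$. Iterating (A7) also gives
$$\mathbb P\Big(T^{-1}\sum_t|f_t|\mathbf 1_{\mathcal R_t}>2R^{10}\Big)\le e^{-T}.$$
On $\{Y\le R\}$, Step 1 reduces the supremum over admissible choices to a net of size $e^{O(n\ell)}$. Since $n\ell=o(T)$, part (i) follows.

*Step 4: concentration.* Let $q=\lceil\ell^2\rceil$. For $t>q$, define $\tilde r$ by setting $\tilde r_s=0$ for $s\le t-q$ and then running (A1) with the same innovations. For $t\le q$, take $\tilde r=r$. After the restart, $\mathbb E\|r_s-\tilde r_s\|^2$ contracts by the factor $a^2+b^2<1$ at each step.

Let $\tilde f_t$ be $f_t$ computed from $\tilde r$. Step 1 and the Cauchy–Schwarz inequality give $\mathbb E|f_t-\tilde f_t|\le T^{O(1)}e^{-c\ell^2}$. Let $g_t$ be $\tilde f_t$ clipped at $\pm R^{11}$. By Step 1 and (A7), $\mathbb E|f_t-g_t|\le T^{-50}$.

The $g_t$ are independent within each residue class modulo $q$. By Hoeffding's inequality, their average deviates from its mean by more than $R^{12}T^{-1/2}$ with probability at most $2q\exp\{-R^2/(4q)\}$. Markov's inequality for $T^{-1}\sum_t|f_t-g_t|$ completes the proof of (ii). □

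Let $F(x)=\mathbb EL(x)$. Then $DF(0)=0$, and the information identity gives
$$\mathcal I(u):=-D^2F(0)[u,u]=\frac1{2T}\sum_t\mathbb E\big\|\Sigma_t^{-1/2}D\Sigma_t[u]\Sigma_t^{-1/2}\big\|_F^2=\frac{\operatorname{Var}Z_u}T,$$
where $Z_u=T\,DL(0)[u]$.

**Lemma A2.** *For large $T$, $\mathcal I(u)\ge2\Lambda^{-2}|u|^2$ for all $u$.*

**Proof.** Under a diagonal parameter, series $i$ is a univariate GARCH(1,1) process with parameter $x_i$. Let $s_i\in\mathbb R^3$ be its total score at zero. Then $\operatorname{Var}s_i=T\mathcal J$, where
$$\mathcal J=\frac1{2T}\sum_t\mathbb E\big[\nabla\log\Sigma_{t,11}(\nabla\log\Sigma_{t,11})'\big].$$

We first show that $\mathcal J\succeq cI$. Let $t\ge3$. With probability at least $1/2$, the sum $\sum_{j\ge2}(j+1)b^{2j}r_{t-1-j,1}^2$ is below a fixed constant. Given such a past, $(r_{t-1,1},r_{t-2,1})$ has a density bounded below on $[0,1]^2$, and $\Sigma_{t,11}$ is bounded there. The derivative of $\Sigma_{t,11}$ along $y\in\mathbb R^3$ is
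$$\{wy_3+O(|y_1|+|y_2|)\}+2a^2y_1r_{t-1,1}^2+2a^2b^2(y_1+y_2)r_{t-2,1}^2,$$
where the term in braces is $\mathcal F_{t-3}$-measurable. The coefficient vector of this polynomial has norm at least $c\|y\|$. This proves the claim.

Next, the formula for the covariance of Gaussian quadratic forms, applied conditionally at each time, gives $\mathbb E[Z_us_i]=T\mathcal Ju_i$. Put $g_i=u_i-\bar u$ and
$$\phi=\bar u'\bar s+\sum_ig_i's_i,\qquad V=\bar u'\mathcal J\bar u+\sum_ig_i'\mathcal Jg_i.$$
Then $\mathbb E[Z_u\phi]=TV$. The series are exchangeable and $\sum_ig_i=0$, so
$$\operatorname{Var}\sum_ig_i's_i=\sum_ig_i'\{\operatorname{Var}s_1-\operatorname{Cov}(s_1,s_2)\}g_i\le2T\sum_ig_i'\mathcal Jg_i.$$
Also, $\operatorname{Var}(\bar u'\bar s)\le T\bar u'\mathcal J\bar u$. Hence $\operatorname{Var}\phi\le4TV$, and the Cauchy–Schwarz inequality gives $\mathcal I(u)\ge V/4$.

Write $u=u^{(1)}+u^{(2)}$, where $u^{(2)}_i=(0,0,\bar u_3)$ for all $i$. We have shown that $|u^{(1)}|^2\lesssim\mathcal I(u)$. Proposition 2 gives $\mathbb E\sum_jh_{tj}\lesssim\ell$ and
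$$\|\Sigma_t^{-1/2}W\Sigma_t^{-1/2}\|_F^2\ge\frac1n\Big(n-\sum_jh_{tj}\Big)^2.$$
Thus $\mathcal I(u^{(2)})\ge|u^{(2)}|^2/4$ for large $T$. By Lemma A1(i),
$$|u^{(2)}|^2\le8\mathcal I(u)+8\mathcal I(u^{(1)})\le8\mathcal I(u)+8\Lambda|u^{(1)}|^2\lesssim\Lambda\mathcal I(u).$$
Therefore $\mathcal I(u)\gtrsim\Lambda^{-1}|u|^2$, which suffices. □

### Appendix A.8. Proof of Theorem 2

All random bounds below hold with probability tending to one. Lemma A1(ii) is used for only $O(n^3)$ deterministic choices, and norms of derivatives are taken with respect to $|\cdot|$. Note that $\lambda n\le\Lambda^{-20}$ and $n/\sqrt T\le\Lambda^{-40}$.

*Maximization on the support.* On $\mathbb B$, the function $\lambda P$ is smooth, and its gradient and Hessian have norm $O(\lambda n)$. Applying Lemma A1(ii) in an orthonormal basis gives
$$\|D^2L(0)-D^2F(0)\|\le3n\Lambda T^{-1/2}\le\Lambda^{-3}.$$
By Lemma A1(i), both Hessians vary by $O(\Lambda^{-3})$ over $\mathbb B$. Lemma A2 then shows that $Q$ and $\bar Q=F-\lambda P$ have Hessians at most $-\Lambda^{-2}I$ on $\mathbb B$.

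Let $x^*$ and $\hat x$ maximize $\bar Q$ and $Q$, respectively, on $\mathbb B$. Strong concavity gives
$$|x^*|\le2\Lambda^2|D\bar Q(0)|\lesssim\Lambda^2\lambda n.$$
Thus the deterministic point $x^*$ is interior, and $DQ(x^*)=DL(x^*)-DF(x^*)$. By Lemma A1(ii),
$$|\hat x-x^*|\le2\Lambda^2|DQ(x^*)|\lesssim\Lambda^3\sqrt{n/T}.$$
Hence $\hat x$ is also interior. The corresponding diagonal parameter $\hat\theta$ has the true support and satisfies $\|\hat\theta-\theta^0\|_\infty\lesssim\Lambda^3\lambda n$. This gives (i) and (ii).

*Scores off the support.* Let $S(x)$ be the derivative of $L$ in an off-diagonal entry $(i,i')$ of $A$, $B$, or $C$, evaluated at the diagonal point $x$. Changing the sign of series $i$ preserves the law of the data and changes the sign of $S(x)$. Therefore $\mathbb ES(x)=0$ for all $x$, and so $\mathbb E\,DS(x^*)=0$.

Taylor's formula at $x^*$ and Lemma A1 give, for all off-diagonal entries,
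$$|S(\hat x)|\le\frac\Lambda{\sqrt T}+\frac{\sqrt{3n}\,\Lambda}{\sqrt T}|\hat x-x^*|+\Lambda|\hat x-x^*|^2\le\frac\Lambda{\sqrt T}+O\Big(\frac{\Lambda^7n}T\Big)<\lambda.$$
By continuity, these strict inequalities persist in a neighborhood of $\hat\theta$ in $\Theta$. There, replacing a nondiagonal parameter by its diagonal part strictly increases $Q$. Among nearby diagonal parameters, $\hat\theta$ is the unique maximizer. Hence it is a strict local maximizer on $\Theta$. □
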